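# Stability of KKT points in vector optimization: a short proof by strict directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Durea, Dutta and Tammer on limits of approximate KKT points. It concerns $C^1$ vector problems in normed spaces whose ordering and constraint cones have nonempty interior. Under the Mangasarian-Fromovitz condition at the limit, a limit of $\mu_n$-KKT points is a KKT point if $\mu_n\to0$. It is an $\varepsilon$-KKT point if $\mu_n\to\varepsilon>0$ and the objective space is finite dimensional. The proof removes the constraint multipliers by a sign argument and then separates a point from an open convex set. It needs no bound on these multipliers and no weak-star limits, so the two compactness assumptions of the original theorem are dropped. The sign argument also gives the stability results for continuous cone-convex problems under the Slater condition.

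**Key words:** vector optimization · approximate KKT points · Mangasarian-Fromovitz condition · theorem of the alternative

**Mathematics Subject Classification (2020):** 90C29 · 90C46 · 90C48

## 1 Introduction

This note simplifies the proof of a stability theorem of Durea, Dutta and Tammer [5, Theorem 2.4]. An algorithm usually stops when the Karush-Kuhn-Tucker (KKT) equation holds up to a tolerance, and the theorem describes the limits of such points for smooth cone-constrained vector problems. It is the main result of [5] in the smooth case, and its proof is the model for the other stability proofs of that paper.

That proof follows the multipliers to their limit. It first shows by contradiction that the constraint multipliers are bounded, using a dual form of the Mangasarian-Fromovitz condition. It then passes to the limit in the approximate KKT inequality. Three weak-star convergent subsequences are extracted, for which two dual unit balls are assumed weak-star sequentially compact. A further result on cones with nonempty interior is invoked twice to show that the weak-star limits do not vanish.

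The closest later proofs known to us have the same two steps. Kanzow, Steck and Wachsmuth [9, Theorem 5.5] treat scalar problems in Banach spaces by estimating the multipliers directly and taking a weak-star limit. Kesarwani, Shukla, Dutta and Deb [10, Theorem 3.4] use the argument by contradiction for finite dimensional Lipschitz problems. For scalar objectives, the weakest constraint qualifications that allow the passage to an exact KKT point are identified in [1] and [3].

Our proof does not follow the constraint multipliers at all. Call a direction *strict* if the derivative of the constraint at the limit point maps it into the interior of the negative cone. It remains strict at nearby points. On such a direction, the constraint term of the approximate KKT inequality is therefore nonpositive, however large the multiplier is, and it can be deleted. One separation turns the remaining inequality into the conclusion.

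The ingredients are classical. The separation lemma is the conic form of the Gordan and Fan-Glicksberg-Hoffman alternative (see [6], [4]), which [5] also uses in its convex section. We include its proof. The persistence of strict directions underlies the methods of feasible directions [11] and the descent methods of vector optimization [7], [8]. Our contribution is to show that these two facts give both parts of [5, Theorem 2.4], under fewer assumptions.

Section 2 contains the proof, together with an example showing that the dimension restriction for positive tolerances cannot be omitted. Section 3 applies the sign argument to the convex results [5, Theorems 3.5 and 3.8]. We do not treat the variants in [5] with equality constraints or set-valued data.

## 2 The smooth case

Let $X,Y,Z$ be real normed spaces, and let $K\subset Y$ and $Q\subset Z$ be closed convex cones. We write $\|\cdot\|_*$ for dual norms, and $C^*$ for the set of continuous linear functionals that are nonnegative on a convex cone $C$. A map $\varphi$ on $X$ is *$C$-convex* if
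$$t\varphi(u)+(1-t)\varphi(v)-\varphi(tu+(1-t)v)\in C\qquad(u,v\in X,\ t\in[0,1]).$$

Given $f:X\to Y$ and $g:X\to Z$, consider the problem
$$(\mathcal P)\qquad \text{minimize } f(x)\ \text{ subject to }\ x\in M:=\{x\in X\mid g(x)\in-Q\}.$$
The assumptions of this section are:

$(A_{K,Q})$ $\operatorname{int}K\ne\emptyset$ and $\operatorname{int}Q\neq\emptyset$;

$(A_{f,g})$ $f$ and $g$ are of class $C^1$.

The Mangasarian-Fromovitz condition $(MF)$ at $\bar x$ requires that $\nabla g(\bar x)\bar u\in-\operatorname{int}Q$ for some $\bar u\in X$.

**Definition 2.1** ([5, Definition 2.3]) *For $\varepsilon\ge0$, a point $x\in M$ is an $\varepsilon$-KKT point of $(\mathcal P)$ if*
$$\|y^*\circ\nabla f(x)+z^*\circ\nabla g(x)\|_*\le\varepsilon$$
*for some $y^*\in K^*$ with $\|y^*\|_*=1$ and some $z^*\in Q^*$. A KKT point is a $0$-KKT point.*

Let $T(\varepsilon)$ be the set of $\varepsilon$-KKT points. The relation $\bar x\in\operatorname{Limsup}_{\mu\to\varepsilon}T(\mu)$ means that there are nonnegative numbers $\mu_n\to\varepsilon$ and points $x_n\in T(\mu_n)$ with $x_n\to\bar x$.

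We use the Hahn-Banach theorem in this form: if a nonempty open convex subset of a normed space does not contain $0$, then some continuous linear functional is strictly positive on it. It yields the classical alternative.

**Lemma 2.2** *Let $C$ be a convex cone with nonempty interior in a normed space $E$, and let $\varphi:X\to E$ be $C$-convex. Let $B:X\to Z$ be linear, with $B\bar u\in-\operatorname{int}Q$ for some $\bar u$. Suppose that no $u\in X$ satisfies both $\varphi(u)\in-\operatorname{int}C$ and $Bu\in-\operatorname{int}Q$. Then there are $c^*\in C^*$ with $\|c^*\|_*=1$ and $z^*\in Q^*$ such that*
$$c^*(\varphi(u))+z^*(Bu)\ge0\qquad\text{for all }u\in X.$$

**Proof.** The set
$$\{(\varphi(u)+c,\ Bu+q)\mid u\in X,\ c\in\operatorname{int}C,\ q\in\operatorname{int}Q\}$$
is nonempty and open, and it does not contain $(0,0)$. It is convex because $\varphi$ is $C$-convex and $C+\operatorname{int}C\subset\operatorname{int}C$. Hence some $(c^*,z^*)\in E^*\times Z^*$ satisfies
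$$c^*(\varphi(u)+c)+z^*(Bu+q)>0$$
for all such $u,c,q$. The choice $u=\bar u$, $q=-B\bar u$ shows that $c^*\ne0$, so we may scale the pair to have $\|c^*\|_*=1$. By continuity, the inequality holds with $\ge$ for all $c\in C$ and $q\in Q$. Thus $c^*$ and $z^*$ are bounded below, hence nonnegative, on the cones $C$ and $Q$. Finally, take $c=0$ and $q=0$. $\square$

The following is [5, Theorem 2.4] without its assumptions $(A_Y)$ and $(A_Z)$ on the dual unit balls.

**Theorem 2.3** *Assume $(A_{K,Q})$ and $(A_{f,g})$, and let $(MF)$ hold at $\bar x\in X$. Suppose that $\bar x\in\operatorname{Limsup}_{\mu\to\varepsilon}T(\mu)$. Then $\bar x\in T(\varepsilon)$ in each of the following cases:*

*(i) $\varepsilon=0$;*

*(ii) $\varepsilon>0$ and $Y$ is finite dimensional.*

**Proof.** Take $\mu_n\to\varepsilon$ and $x_n\in T(\mu_n)$ with $x_n\to\bar x$, and let $y_n^*,z_n^*$ be multipliers for $x_n$ as in Definition 2.1. Since $M$ is closed, $\bar x\in M$. Write $A_n,B_n$ for the derivatives of $f,g$ at $x_n$, and $A,B$ for those at $\bar x$.

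If $Bu\in-\operatorname{int}Q$, then for large $n$ we have $B_nu\in-Q$, and so $z_n^*(B_nu)\le0$. Deleting this term from the inequality $y_n^*(A_nu)+z_n^*(B_nu)\ge-\mu_n\|u\|$ gives
$$Bu\in-\operatorname{int}Q\quad\Longrightarrow\quad y_n^*(A_nu)\ge-\mu_n\|u\|\ \text{ for all large }n.\tag{1}$$

(i) Suppose that $Au\in-\operatorname{int}K$ and $Bu\in-\operatorname{int}Q$ for some $u$. Since $A_nu\to Au$, there is $r>0$ such that, for large $n$, the ball with center $A_nu$ and radius $r$ lies in $-K$. The functional $y_n^*$ has norm one and is nonpositive on this ball, so $y_n^*(A_nu)\le-r$. This contradicts (1), because $\mu_n\to0$. Lemma 2.2 therefore applies with $C=K$ and $\varphi=A$. It gives $y^*\in K^*$ of norm one and $z^*\in Q^*$ such that the linear functional $y^*\circ A+z^*\circ B$ is nonnegative on $X$, hence zero.

(ii) As $Y$ is finite dimensional, a subsequence of $(y_n^*)$ converges in norm to some $y^*\in K^*$ of norm one. By (1), the convex function $\varphi(u):=y^*(Au)+\varepsilon\|u\|$ is nonnegative whenever $Bu\in-\operatorname{int}Q$. Apply Lemma 2.2 with $E=\mathbb R$ and $C=[0,\infty)$, so that $c^*=1$. It gives $z^*\in Q^*$ with
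$$y^*(Au)+z^*(Bu)\ge-\varepsilon\|u\|\qquad\text{for all }u\in X.$$
Replacing $u$ by $-u$, we obtain $\|y^*\circ A+z^*\circ B\|_*\le\varepsilon$. $\square$

**Remark 2.4** The assumptions $(A_Y)$ and $(A_Z)$ could also be removed from the original argument by using subnets and the Banach-Alaoglu theorem. One would still have to bound $(z_n^*)$, pass to weak-star limits and prove that they do not vanish. None of these steps occurs above, and the sequence $(z_n^*)$ plays no role after (1).

The dimension restriction in (ii) cannot be omitted, even for linear data on separable Hilbert spaces.

**Example 2.5** Give $Y=\mathbb R\times\ell^2$ and $X=Y\times\mathbb R$ their Hilbert norms. Let $K$ be the self-dual cone $\{(s,v)\mid\|v\|\le s\}$, and let $Z=\mathbb R$, $Q=[0,\infty)$. Put
$$f(s,v,t)=(s,Dv),\qquad g(s,v,t)=t,\qquad\text{where } Dv=(v_k/k)_{k\ge1}.$$
Then $(MF)$ holds everywhere. For $y^*=(a,w)\in K^*$ of norm one and $z^*=\lambda\ge0$, we have
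$$\|y^*\circ\nabla f(x)+z^*\circ\nabla g(x)\|_*^2=a^2+\|Dw\|^2+\lambda^2 .$$
Here $a^2\ge1/2$, and equality forces $w\neq0$, hence $Dw\ne0$. The right-hand side is therefore always greater than $1/2$. For $\lambda=0$ and $y^*=(1,e_k)/\sqrt2$, where $e_k$ is the $k$th unit vector, it equals $(1+k^{-2})/2$. Thus $T(\mu)=M\neq\emptyset$ for every $\mu>1/\sqrt2$, while $T(1/\sqrt2)=\emptyset$.

## 3 The convex case

For convex data, strictly feasible points take the place of strict directions, and no separation is needed. We keep $(A_{K,Q})$ and replace smoothness and $(MF)$ by:

$(A_c)$ $f$ and $g$ are continuous, $f$ is $K$-convex and $g$ is $Q$-convex;

$(S)$ $g(\hat x)\in-\operatorname{int}Q$ for some $\hat x\in X$.

The subdifferential $\partial_Kf(x)$ consists of the continuous linear maps $A:X\to Y$ with $f(v)-f(x)-A(v-x)\in K$ for all $v\in X$. The set $\partial_Qg(x)$ is defined likewise. A point $\bar x\in M$ is *weakly minimal* if no $x\in M$ satisfies $f(x)-f(\bar x)\in-\operatorname{int}K$.

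Subgradient inequalities are a known way to prove that sequential optimality conditions are sufficient in scalar convex programming (see [2]). We combine them with the sign argument of Section 2.

**Theorem 3.1** *Assume $(A_{K,Q})$, $(A_c)$ and $(S)$. Let $x_n\to\bar x\in M$, $A_n\in\partial_Kf(x_n)$, $B_n\in\partial_Qg(x_n)$, $y_n^*\in K^*$ with $\|y_n^*\|_*=1$, and $z_n^*\in Q^*$. Suppose that*
$$\mu_n:=\|y_n^*\circ A_n+z_n^*\circ B_n\|_*\to0,$$
*and that $\liminf_n z_n^*(w_n)\ge0$ for some sequence $w_n\to g(\bar x)$. Then $\bar x$ is weakly minimal for $(\mathcal P)$.*

**Proof.** Suppose that $f(x)-f(\bar x)\in-\operatorname{int}K$ for some $x\in M$. Replacing $x$ by $(1-t)x+t\hat x$ with small $t>0$, we may also assume that $g(x)\in-\operatorname{int}Q$. Then $g(x)-g(x_n)+w_n\in-Q$ for large $n$, so
$$z_n^*(B_n(x-x_n))\le z_n^*(g(x)-g(x_n))\le-z_n^*(w_n).$$
There is also $r>0$ such that, for large $n$, the ball with center $f(x)-f(x_n)$ and radius $r$ lies in $-K$. Hence
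$$y_n^*(A_n(x-x_n))\le y_n^*(f(x)-f(x_n))\le-r.$$
Adding these inequalities gives $r+z_n^*(w_n)\le\mu_n\|x-x_n\|\to0$, a contradiction. $\square$

**Remark 3.2** Theorem 3.1 contains both convex stability theorems of [5]. There the spaces are finite dimensional and the cones are pointed, so continuity is automatic. Indeed, $K^*$ spans $Y^*$, and $y^*\circ f$ is a finite convex function for each $y^*\in K^*$. The same holds for $g$.

In [5, Theorem 3.5], the point $\bar x$ satisfies $g(\bar x)=0$ and is the limit of points $x_n$ with $\mu_n\to0$. Take $w_n=0$.

In [5, Theorem 3.8], $\bar x$ is the limit of modified $\varepsilon_n$-KKT points $v_n\in M$ with $\varepsilon_n\to0$, so $\bar x\in M$. By definition, each $v_n$ comes with a point $x_n$, and with subgradients and multipliers at $x_n$, such that
$$\|x_n-v_n\|\le\sqrt{\varepsilon_n},\qquad\mu_n\le\sqrt{\varepsilon_n},\qquad z_n^*(g(v_n))\ge-\varepsilon_n.$$
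Take $w_n=g(v_n)$.
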